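# Sharp bias of $p$-generalized Gaussian smoothing for mixture weakly smooth potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms for a weakly smooth potential $U$ are often run on the smoothed potential $\mathbb E\,U(\cdot+\mu\xi)$, where $\xi$ is Gaussian or $p$-generalized Gaussian. We determine how far this moves the target distribution. For an $\alpha$-Hölder gradient with constant one, the worst-case bias in total variation has order $\min\{1,\ \mu^{1+\alpha}d^{\alpha/2}+\mu^2d^{2\alpha/(1+\alpha)}\}$ for every $p\ge1$. The previously known bound is $\mu^{1+\alpha}d^{(1+\alpha)/2}$. In particular, the bias is dimension-free for Lipschitz potentials. No probability kernel improves on the Gaussian one by more than a constant. A signed kernel costing two gradient evaluations removes the second term, and is optimal among all kernels. We also treat mixtures of Hölder exponents, convex potentials, and targets satisfying a Poincaré inequality.

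## 1 Introduction

Many computations in statistics and machine learning require samples from a density
$$\pi(x)=e^{-U(x)}\Big/\int_{\mathbb R^d}e^{-U(y)}\,dy .$$
The unadjusted Langevin algorithm is best understood when $\nabla U$ is Lipschitz. For a gradient that is only Hölder continuous, Chatterji et al. (2020) proposed to perturb the point at which it is evaluated:
$$x_{k+1}=x_k-\eta\nabla U(x_k+\mu\xi_k)+\sqrt{2\eta}\,\varsigma_k ,$$
with independent Gaussian $\xi_k$ and $\varsigma_k$. This is a stochastic gradient Langevin algorithm for $U_\mu=\mathbb E\,U(\cdot+\mu\xi)$, so its target is $\pi_\mu\propto e^{-U_\mu}$. Doan et al. (2020), Nguyen et al. (2021) and Nguyen (2023) take $\xi$ to be $p$-generalized Gaussian. The last paper treats non-convex potentials with a mixture of Hölder exponents, and motivates the choice by the possibility that a non-Gaussian kernel gives better rates. We ask how far $\pi_\mu$ really is from $\pi$, and whether the kernel matters.

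To our knowledge, all existing bounds on this distance pass through the uniform estimate
$$\sup|U_\mu-U|\lesssim L\mu^{1+\alpha}d^{(1+\alpha)/2}\tag{1}$$
of Nesterov and Spokoiny (2017) and Chatterji et al. (2020). It forces $\mu\ll d^{-1/2}$ for every $\alpha$. The anchored dynamics of Gürbüzbalaban et al. (2025) and Feng et al. (2026) remove the bias, but their guarantees depend on the same supremum. For uniform approximation of Lipschitz functions, the resulting loss of $\sqrt d$ is unavoidable (Duchi et al., 2012; Kornowski and Shamir, 2022).

Other approximations have been studied. The Moreau envelope of a convex Lipschitz potential has dimension-free bias, but needs a proximal map (Durmus et al., 2018). Convolving the density (Vono et al., 2021) gives a potential whose gradient is a conditional expectation. Closest in spirit to our work, Fan et al. (2023) replace a uniform bound by concentration inside the proximal sampler and obtain the step size $d^{-\alpha/(1+\alpha)}$. The same scale appears below as the best possible value of $\mu^2$.

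We describe our results for a single exponent $\alpha$ and $L=1$.

First, for every $p\ge1$, the worst-case bias is
$$\sup_U TV(\pi,\pi_\mu)\asymp\min\big\{1,\ \mu^{1+\alpha}d^{\alpha/2}+\mu^2d^{2\alpha/(1+\alpha)}\big\}.$$
It is small exactly when $\mu\ll d^{-\alpha/(1+\alpha)}$. No convexity, dissipativity or isoperimetry is assumed. For convex potentials the exact range is $\mu\ll d^{-\alpha/(2+2\alpha)}$.

Second, the potential $2U_\mu-(U_\mu)_\mu$ has worst-case bias of order $\min\{1,\mu^{1+\alpha}d^{\alpha/2}\}$, without convexity. This combination is the "twicing" of Tukey (1977), normally used to exploit higher derivatives. Here there are none, and the gain is in the dimension.

Third, we find the optimal trade-off between bias and smoothness over all convolution kernels. Gaussian smoothing is optimal among probability kernels, and twicing is optimal among signed kernels.

Finally, Gaussian smoothing preserves the Poincaré constant up to a universal factor whenever $\mu\le c\,d^{-\alpha/(1+\alpha)}$. The perturbation argument of Nguyen (2023) loses a factor exponential in (1).

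Section 2 fixes notation and assumptions. Section 3 states the upper and lower bounds, and Section 4 treats the Poincaré constant. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix, and $\|u\|_\nu^2=\mathbb E_\nu|u|^2$. Constants in $c,C,\lesssim,\asymp,O(\cdot)$ are universal, except that they may depend on the parameters $K$ and $q$ where these occur. Total variation $TV$, relative entropy $H$, Rényi divergence $R_q$ and the Poincaré inequality $PI(\gamma)$ are recalled in Appendix A.

Let $\omega:(0,\infty)\to(0,\infty)$ be concave and nondecreasing. A map $v$ *has modulus* $\omega$ if $|v(x)-v(y)|\le\omega(|x-y|)$ for $x\ne y$.

**Assumption 1** (weak smoothness). $U\in C^1(\mathbb R^d)$, $\nabla U$ has modulus $\omega$, and $\int e^{-U}<\infty$. We write $U\in\mathcal U(\omega)$.

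**Assumption 2** (kernel). The coordinates of $\xi$ are independent with density proportional to $e^{-|t|^p/p}$, $1\le p<\infty$, rescaled to have variance one.

**Remark 1.** The mixture weakly smooth condition of Nguyen et al. (2021) is the case $\omega(r)=\sum_iL_ir^{\alpha_i}$. We allow $\alpha_i=0$. Our upper bounds extend to locally Lipschitz $U$ whose almost-everywhere gradient has modulus $\omega$, since even mollifications of $U$ lie in $\mathcal U(\omega)$ and converge uniformly.

Concavity gives
$$\omega(r)\min(1,t/r)\le\omega(t)\le\omega(r)\max(1,t/r).\tag{2}$$
Define $r_k$ by $r_k\,\omega(r_k)=k$, and put
$$G_k=\omega(r_k),\qquad \Omega=\omega(\mu\sqrt d),\qquad B=\mu\Omega,\qquad \sigma=B+\mu^2G_1G_d .$$
For $\omega(r)=Lr^\alpha$ we have
$$G_k=L^{\frac1{1+\alpha}}k^{\frac\alpha{1+\alpha}},\qquad B=L\mu^{1+\alpha}d^{\alpha/2},\qquad \mu^2G_1G_d=B^{\frac2{1+\alpha}}.\tag{3}$$

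Let $Sf=\mathbb Ef(\cdot+\mu\xi)$. The smoothed and twiced potentials are
$$U_\mu=SU,\qquad U^\sharp_\mu=2SU-S^2U,$$
with Gibbs distributions $\pi_\mu$ and $\pi_\mu^\sharp$. If $\xi'$ is an independent copy of $\xi$, then
$$2\nabla U(x+\mu\xi)-\nabla U(x+\mu\xi+\mu\xi')$$
is an unbiased estimate of $\nabla U^\sharp_\mu(x)$. Like $\nabla U(x+\mu\xi)$, it has variance $O(\Omega^2)$.

**Lemma 1.** *Let $U\in\mathcal U(\omega)$.*

*(i) $|U_\mu-U|\le2\sqrt d\,B$, $|\nabla U_\mu-\nabla U|\le\Omega$, and $\nabla U_\mu$ has modulus $\omega$.*

*(ii) $\nabla U_\mu$ and $\nabla U^\sharp_\mu$ are Lipschitz with constant $C_p\,\omega(\mu)/\mu$, where $C_p$ depends only on $p$.*

*Proof.* See Appendix B.1.

Part (i) is the standard estimate (1), and shows that $\pi_\mu$ and $\pi^\sharp_\mu$ are well defined. Part (ii) is known for Gaussian smoothing of Lipschitz functions (Duchi et al., 2012). It removes the powers of $d$ from the corresponding bounds of Chatterji et al. (2020) and Nguyen (2023).

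## 3 Bias of the smoothed target

### 3.1 Main result: bias under $p$-generalized Gaussian smoothing

The difference $U_\mu-U$ is the divergence of a vector field close to $\frac{\mu^2}2\nabla U$. Estimate (1) amounts to bounding a divergence by $\sqrt d$ times the Hilbert–Schmidt norm of the Jacobian. Our first observation is that this factor disappears under a weakly smooth Gibbs distribution. It combines the integrated Bochner formula (see Bakry et al., 2014) with a bounded perturbation.

**Lemma 2.** *Let $\Phi\in\mathcal U(K\omega)$ and $\nu\propto e^{-\Phi}$.*

*(i) $\mathbb E_\nu|\nabla\Phi|^4\lesssim G_d^4$.*

*(ii) Every $C^1$ vector field $u$ satisfies $\|\operatorname{div}u-u\cdot\nabla\Phi\|_\nu\lesssim\|\nabla u\|_\nu+G_1\|u\|_\nu$.*

*(iii) If $\nu$ satisfies $PI(\gamma)$, then $\gamma\lesssim G_1^2$.*

*Proof.* See Appendix B.3.

Our second observation is that the change made by smoothing a vector field is nearly orthogonal to $\nabla\Phi$. Cauchy–Schwarz alone would give the bound $B\mu G_d$ below, which can be large when $\sigma$ is small.

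**Lemma 3.** *Let $\Phi\in\mathcal U(K\omega)$, $\nu\propto e^{-\Phi}$ and $\sigma\le1$. Every continuous vector field $v$ with modulus $K\omega$ satisfies*
$$\mu^2\,\|(Sv-v)\cdot\nabla\Phi\|_\nu\lesssim\sigma .$$

*Proof.* See Appendix B.4.

**Theorem 1.** *Let $U\in\mathcal U(\omega)$ and $\mu>0$.*

*(i) $TV(\pi,\pi_\mu)\lesssim B+\mu^2G_d^2$. If $B+\mu^2G_d^2\le1$, then for every $q>1$,*
$$R_q(\pi_\mu|\pi)+R_q(\pi|\pi_\mu)\lesssim(B+\mu^2G_d^2)^2 .$$

*(ii) If $\pi$ satisfies $PI(\gamma)$, then $TV(\pi,\pi_\mu)\lesssim B+\mu^2G_d\,\omega(\gamma^{-1/2})$.*

*(iii) If $U$ is convex, then $TV(\pi,\pi_\mu)\lesssim B+\mu^2G_1G_d$.*

*Proof.* See Appendices C.1–C.3.

### 3.2 Bias under twicing

The term $\mu^2G_d^2$ arises because $U_\mu-U$ behaves like $\frac{\mu^2}2|\nabla U|^2$ at typical points. Smoothing therefore moves mass away from regions where the gradient is large. Twicing cancels this effect, and every potential then obeys the bound for convex ones.

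**Theorem 2.** *For every $U\in\mathcal U(\omega)$ we have $TV(\pi,\pi^\sharp_\mu)\lesssim\sigma$. If $\sigma\le1$, then for every $q>1$,*
$$R_q(\pi^\sharp_\mu|\pi)+R_q(\pi|\pi^\sharp_\mu)\lesssim\sigma^2 .$$

*Proof.* See Appendix C.1.

### 3.3 Lower bounds and the optimal kernel

A *kernel* is a finite signed measure $\rho$ of total mass one with $\int|z|^2d|\rho|<\infty$. Put $U_\rho=\int U(\cdot+z)\rho(dz)$, $\pi_\rho\propto e^{-U_\rho}$ and $\hat\rho(k)=\int e^{ik\cdot z}\rho(dz)$. The next theorem assumes only that $\rho$ damps oscillations at scale $\mu$.

**Theorem 3.** *Suppose $|\hat\rho(e_j/\mu)|\le\frac12$ for each coordinate vector $e_j$.*

*(i) Some $U\in\mathcal U(\omega)$ has $TV(\pi,\pi_\rho)\gtrsim\min\{1,B\}$.*

*(ii) If $\rho$ is a probability measure, some $U\in\mathcal U(\omega)$ has $TV(\pi,\pi_\rho)\gtrsim\min\{1,B+\mu^2G_d^2\}$.*

*Proof.* See Appendix D.1.

The role of positivity in (ii) is the same as in Korovkin's saturation phenomenon for positive operators. Convex potentials need a different example.

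**Theorem 4.** *There is a universal $d_0$ such that, for $d\ge d_0$ and all $p,\mu,\omega$, some convex $U\in\mathcal U(\omega)$ has $TV(\pi,\pi_\mu)\gtrsim\min\{1,\mu^2G_1G_d\}$.*

*Proof.* See Appendix D.2.

For a single exponent, (3) now shows that the worst-case convex bias tends to zero if and only if $B$ does.

**Corollary 1.** *(i) Uniformly in $p,d,\mu,\omega$,*
$$\sup_{U\in\mathcal U(\omega)}TV(\pi,\pi_\mu)\asymp\min\{1,B+\mu^2G_d^2\}.$$
*If $\omega(r)=Lr^\alpha$, then also $\sup_UTV(\pi,\pi^\sharp_\mu)\asymp\min\{1,B\}$.*

*(ii) Let $\omega(r)=Lr^\alpha$ with $0\le\alpha<1$, and let $0<\epsilon\le c$. Consider the infimum of those $\Lambda$ for which some kernel $\rho$ makes $\nabla U_\rho$ $\Lambda$-Lipschitz and $TV(\pi,\pi_\rho)\le\epsilon$ for all $U\in\mathcal U(\omega)$. Over all kernels and over probability kernels, this infimum is respectively*
$$\Lambda_{\rm signed}\asymp L^{\frac2{1+\alpha}}\Big(\frac{d^{\alpha/2}}\epsilon\Big)^{\frac{1-\alpha}{1+\alpha}},\qquad
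\Lambda_{\rm prob}\asymp L^{\frac2{1+\alpha}}\Big(\frac{d^{\alpha/2}}\epsilon+\frac{d^\alpha}{\epsilon^{(1+\alpha)/2}}\Big)^{\frac{1-\alpha}{1+\alpha}} .$$
*These orders are attained by the twiced Gaussian kernel and by the Gaussian kernel.*

*Proof.* See Appendix D.3.

The exponent of $d$ in $\Lambda_{\rm signed}$ is $\frac{\alpha(1-\alpha)}{2(1+\alpha)}$, which never exceeds $(3-2\sqrt2)/2<0.086$. Estimate (1) gives the exponent $\frac{1-\alpha}2$, even when combined with Lemma 1(ii).

## 4 Extended result

A larger radius is useful only if the smoothed target still mixes well. For the Gaussian kernel this holds throughout the range where the worst-case bias is small, although $\sup|U_\mu-U|$ may be a power of $d$ there.

**Theorem 5.** *Let $p=2$ and $U\in\mathcal U(\omega)$, and suppose that $\pi$ satisfies $PI(\gamma)$. If $\mu G_d\le c$, then $\pi_\mu$ satisfies $PI(c\gamma)$.*

*Proof.* See Appendix E.

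## 5 Applications

**Example 1** (Lipschitz potentials). If $U$ is $M$-Lipschitz, take $\omega\equiv2M$. Theorem 1(i) gives $TV(\pi,\pi_\mu)\lesssim M\mu$. Thus Gaussian smoothing gives an $\epsilon$-accurate target whose potential is $O(M^2/\epsilon)$-smooth, with a comparable Poincaré constant, in every dimension. The uniform estimate gives $O(M^2\sqrt d/\epsilon)$.

**Example 2** (Bayesian lasso). Let $U=f+\lambda\|x\|_1$, where $\lambda$ and the Lipschitz constant of $\nabla f$ are of order one. The function $f$ need not be convex. We may take $\omega(r)\asymp r+\sqrt d$, so $G_d\asymp\sqrt d$ and $TV(\pi,\pi_\mu)\lesssim\mu\sqrt d$. The radius $\mu\asymp\epsilon/\sqrt d$ suffices. Smoothing changes the penalty at the origin by order $\mu d$, so uniform approximation needs $\mu\lesssim\epsilon/d$.

**Example 3** (mixtures). Let $\omega(r)=\sum_{i=1}^Nr^{\alpha_i}$, with $N$ fixed and $\alpha_1\le\dots\le\alpha_N$. Up to factors depending on $N$, we have $G_1=1$ and $G_d=d^{\alpha_N/(1+\alpha_N)}$. The worst-case bias is small exactly when $\mu\ll d^{-\alpha_N/(1+\alpha_N)}$. For convex $U$, or after twicing, the condition is $\mu\ll d^{-\alpha_N/(2+2\alpha_N)}$. The largest exponent therefore determines the admissible radius, and the smallest determines the smoothness constant $\mu^{\alpha_1-1}$.

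## 6 Conclusion

Smoothing moves a Gibbs distribution much less than it moves the potential. In the worst case the choice of $p$ affects only constants, whereas allowing a signed kernel halves the dimension exponent of the admissible radius.

These results concern the smoothing step, and we do not claim a new bound on the query complexity of sampling. We have not shown that the dependence on $\gamma$ in Theorem 1(ii) is optimal. For convex potentials, and for twicing with several exponents, we have not determined the full bias curve. Extending Theorem 5 to $\pi^\sharp_\mu$ also remains open.

## A Measure definitions and standard facts

For densities $P,Q$, set
$$TV=\tfrac12\int|P-Q|,\qquad H(P|Q)=\int P\log\frac PQ,\qquad R_q(P|Q)=\frac1{q-1}\log\int P^qQ^{1-q}.$$
Then $2TV^2\le H\le R_q$ and $\int(\sqrt P-\sqrt Q)^2\le H$. A distribution $\nu$ satisfies $PI(\gamma)$ if $\operatorname{Var}_\nu f\le\gamma^{-1}\|\nabla f\|_\nu^2$ for all smooth $f$. We use the following facts.

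**(F1)** Under $PI(\gamma)$, every 1-Lipschitz $f$ satisfies $\mathbb Ee^{\sqrt\gamma(f-\mathbb Ef)}\le3$ (Bobkov and Ledoux, 1997).

**(F2)** A log-concave law on $\mathbb R$ with variance one has density at most one and satisfies $PI(1/12)$ (Bobkov, 1999). By tensorization, $\xi$ satisfies $PI(1/12)$. The coordinates of $\xi$ are centered and orthonormal. Hence Bessel's inequality gives, for scalar $\varphi$, vector-valued $\psi$ and any constant vector $\psi_0$,
$$|\mathbb E\,\xi\varphi(\xi)|^2\le12\,\mathbb E|\nabla\varphi(\xi)|^2,\qquad|\mathbb E\,\xi\,\psi(\xi)^{\mathsf T}|^2\le\mathbb E|\psi(\xi)-\psi_0|^2.\tag{4}$$

**(F3)** If a real function $f$ has modulus $\omega$ and $r>0$, then $\inf_y\{f(y)+\omega(r)|x-y|/r\}$ is $\omega(r)/r$-Lipschitz. By (2), it lies within $\omega(r)$ of $f$.

**(F4)** Let $\Psi$ be smooth and convex, let $\nu\propto e^{-\Psi}$, and let $N\in L^2(\nu)$ be $C^1$. If $(v\cdot\nabla N)^2\le\psi\; v^{\mathsf T}\nabla^2\Psi\,v$ pointwise for all vectors $v$, then $\operatorname{Var}_\nu N\le\mathbb E_\nu\psi$. This is the inequality of Brascamp and Lieb (1976) for $\Psi+\varepsilon|x|^2$, with $\varepsilon\to0$.

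**(F5)** $TV(\otimes_jP_j,\otimes_jQ_j)\ge c\min\{1,(\sum_jTV(P_j,Q_j)^2)^{1/2}\}$ (Kontorovich, 2024, Theorem 1).

**(F6)** If $P(E_\pm)\ge c$ and $Q(E_+)/Q(E_-)\le e^{-D}P(E_+)/P(E_-)$ with $D\ge0$, then $TV(P,Q)\gtrsim\min\{1,D\}$. Indeed, either $Q(E_+)\le e^{-D/2}P(E_+)$ or $Q(E_-)\ge e^{D/2}P(E_-)$.

## B Proofs of the lemmas

All statements are invariant under the change of scale
$$U\mapsto U(r_1\cdot),\qquad\omega\mapsto r_1\omega(r_1\cdot),\qquad\mu\mapsto\mu/r_1,\qquad\gamma\mapsto r_1^2\gamma .$$
In Appendices B, C and E we therefore assume $\omega(1)=1$. Then $G_1=1$, $G:=G_d\ge1$ and $\sigma=B+\mu^2G$.

By (2), $\mathbb E\,\omega(s|\xi|)^2\le2\Omega^2$ for $s\le\mu$. Moreover,
$$\sigma\le1\quad\Longrightarrow\quad\mu\le1\ \text{ and }\ \Omega\le G,\tag{5}$$
because $\mu\sqrt d\,\omega(\mu\sqrt d)=\sqrt d\,B\le d$ implies $\mu\sqrt d\le r_d$.

### B.1 Proof of Lemma 1

(i) Since $\mathbb E\xi=0$, inequality (2) gives
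$$|U_\mu-U|\le\mathbb E\,\mu|\xi|\,\omega(\mu|\xi|)\le\sqrt d\,B\;\mathbb E(1+|\xi|^2/d)=2\sqrt d\,B.$$
The other two claims follow from $\nabla U_\mu=S\nabla U$ and Jensen's inequality.

(ii) Let $f=\theta\cdot\nabla U$ with $|\theta|=1$. Let $\mathsf s(\xi)$ be minus the gradient of the log-density of $\xi$. Its coordinates are independent and centered, with a finite variance $J_p$. Since $\nabla Sf(x)=\mu^{-1}\mathbb E\,\mathsf s(\xi)f(x+\mu\xi)$, Bessel's inequality gives
$$|\nabla Sf(x)|^2\le J_p\,\mu^{-2}\operatorname{Var}f(x+\mu\xi).$$
By (F3) with $r=\mu$ and by (F2), this variance is $O(\omega(\mu)^2)$. Finally, $\nabla U^\sharp_\mu=(2-S)\nabla U_\mu$. ∎

### B.2 Two auxiliary lemmas

The first is a regularization in the spirit of Lasry and Lions (1986). It is used only in the analysis.

**Lemma 4.** *If $\nabla\Phi$ has modulus $K\omega$, there is a smooth $\Psi$ with $|\Psi-\Phi|\le3K$, $|\nabla\Psi-\nabla\Phi|\le9K$ and $\nabla^2\Psi\preceq2KI$. If $\Phi$ is convex, $\Psi$ can be taken convex.*

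*Proof.* Since $\omega(t)\le1+t$, we have $|\Phi(x+z)-\Phi(x)-\nabla\Phi(x)\cdot z|\le K(1+|z|^2)$. Hence
$$\Psi_0(x)=\inf_y\{\Phi(y)+\nabla\Phi(y)\cdot(x-y)+K|x-y|^2\}$$
satisfies $\Phi-K\le\Psi_0\le\Phi$. As an infimum of quadratics with Hessian $2KI$, it also satisfies
$$\Psi_0(x+z)+\Psi_0(x-z)-2\Psi_0(x)\le2K|z|^2.$$
If $\Phi$ is convex, replace $\Psi_0$ by its convex envelope. The first property persists because $\Phi-K$ is convex. The second persists because any convex combination representing $x$ can be translated by $\pm z$.

Let $\Psi$ be the convolution of $\Psi_0$ with a smooth even probability density supported in the unit ball. Then $|\Psi-\Phi|\le3K$ and $\nabla^2\Psi\preceq2KI$. For $|z|=1$,
$$\nabla\Phi(x)\cdot z\le\Phi(x+z)-\Phi(x)+2K\le\Psi(x+z)-\Psi(x)+8K\le\nabla\Psi(x)\cdot z+9K.\qquad∎$$

The second concerns the mean of the zeroth-order gradient estimator of Nesterov and Spokoiny (2017). For $f\in C^1$ whose gradient grows at most linearly, put
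$$Z_sf(x)=\mathbb E\,\xi f(x+s\xi),\qquad Tf=\int_0^\mu Z_sf\,ds .$$
These are $C^1$ vector fields, and
$$\operatorname{div}Z_sf=\partial_s\,\mathbb Ef(\cdot+s\xi),\qquad\operatorname{div}Tf=Sf-f.\tag{6}$$

**Lemma 5.** *Let $s\le\mu$.*

*(i) If $\nabla f$ has modulus $K\omega$, then $|Z_sf-s\nabla f|\lesssim s\Omega$, $|\nabla Z_sf|\lesssim\Omega$, and $Z_sf$ has modulus $Cs\omega$. Consequently $|Tf-\frac{\mu^2}2\nabla f|\lesssim\mu^2\Omega$, $|\nabla Tf|\lesssim B$, and $Tf$ has modulus $C\mu^2\omega$.*

*(ii) If $|\nabla f|\le M$, then $|Z_sf|\lesssim sM$ and $|\nabla Z_sf|\le M$.*

*Proof.* For (i), apply the first inequality of (4) to $f(x+s\xi)-s\nabla f(x)\cdot\xi$ and to $f(x+s\xi)-f(y+s\xi)$. Apply the second with $\psi=\nabla f(x+s\xi)$ and $\psi_0=\nabla f(x)$. For (ii), use $\varphi=f(x+s\xi)$ and $\psi_0=0$. ∎

### B.3 Proof of Lemma 2

(i) Let $\zeta$ be standard Gaussian and $t=r_d/\sqrt d=\sqrt d/G$. By (2), $t|\zeta|\,\omega(t|\zeta|)\le d+|\zeta|^2$. Translation invariance of Lebesgue measure gives
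$$1=\mathbb E_\nu\mathbb E_\zeta\, e^{\Phi(x)-\Phi(x+t\zeta)}\ge\mathbb E_\nu\mathbb E_\zeta\, e^{-t\nabla\Phi\cdot\zeta-Kd-K|\zeta|^2}
=\frac{e^{-Kd}}{(1+2K)^{d/2}}\;\mathbb E_\nu\exp\frac{d\,|\nabla\Phi|^2}{2(1+2K)G^2}.$$
Taking $d$-th roots and using Jensen's inequality yields $\mathbb E_\nu e^{c|\nabla\Phi|^2/G^2}\le C$.

(ii) Take $\Psi$ from Lemma 4. For smooth compactly supported $u$, two integrations by parts give
$$\int(\operatorname{div}u-u\cdot\nabla\Psi)^2e^{-\Psi}=\int\Big(\sum_{i,j}\partial_iu_j\,\partial_ju_i+u^{\mathsf T}\nabla^2\Psi\,u\Big)e^{-\Psi}\le\int\big(|\nabla u|^2+2K|u|^2\big)e^{-\Psi}.$$
The inequality extends to $C^1$ fields by mollification, cutoff and Fatou's lemma. Now use $e^{-\Psi}\asymp e^{-\Phi}$ and $|\nabla\Psi-\nabla\Phi|\lesssim1$.

(iii) Part (ii) with $u=e_1$ gives $\|\partial_1\Phi\|_\nu\lesssim1$. Hence $1=\mathbb E_\nu[(x_1-\mathbb E_\nu x_1)\,\partial_1\Phi]\lesssim\gamma^{-1/2}$. ∎

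### B.4 Proof of Lemma 3

On a maximal 1-separated subset of $\mathbb R^d$, the field $v$ is $K$-Lipschitz by (2). Extend it by Kirszbraun's theorem and mollify. This gives a smooth $K$-Lipschitz field $\tilde v$ with $|v-\tilde v|\le3K$. Treating distances below and above one separately, (2) shows that $\tilde v$ has modulus $C\omega$. In particular $|S\tilde v-\tilde v|\lesssim\Omega$.

Let $A(x)$ be the matrix whose $j$-th column is $T\tilde v_j(x)$. By (6) and the second inequality of (4),
$$\sum_i\partial_iA_{ij}=(S\tilde v-\tilde v)_j,\qquad|A|\lesssim\mu\Omega .$$
For a fixed vector $\theta$ we have $A\theta=T(\theta\cdot\tilde v)$. Lemma 5(ii) therefore gives
$$|A\theta|\lesssim\mu^2|\theta|,\qquad|\nabla(A\theta)|\lesssim\mu|\theta|.\tag{7}$$

Put $a=2\mu^{-2}T\Phi$. By Lemma 5(i), $|a-\nabla\Phi|\lesssim\Omega$ and $|\nabla a|\lesssim\Omega/\mu$. The field $u=Aa$ satisfies
$$\operatorname{div}u=(S\tilde v-\tilde v)\cdot a+\sum_{i,j}A_{ij}\partial_ia_j,$$
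and the last sum is $O(\Omega^2)$. Replacing $a$ by $\nabla\Phi$, and then $\tilde v$ by $v$, we get
$$(Sv-v)\cdot\nabla\Phi=\operatorname{div}u+O(\Omega^2+|\nabla\Phi|).$$

By (7), $|u|\lesssim\mu^2|a|$ and $|\nabla u|\lesssim\mu|a|+\mu^2|\nabla a|$. Lemma 2 and (5) then give
$$\|\operatorname{div}u\|_\nu\lesssim\|u\cdot\nabla\Phi\|_\nu+\|u\|_\nu+\|\nabla u\|_\nu\lesssim\mu^2G^2+\mu G .$$
Thus $\mu^2\|(Sv-v)\cdot\nabla\Phi\|_\nu\lesssim(\mu^2G)^2+B^2+\mu^2G\lesssim\sigma$. ∎

## C Proofs of the upper bounds

Each bound on $TV$ in Theorems 1 and 2 is at least $c\sigma$. For Theorem 1(ii) this follows from Lemma 2(iii). We may therefore assume $\sigma\le1$. Put
$$w=TU,\qquad F=U_\mu-U=\operatorname{div}w.$$

Suppose $\Phi\in\mathcal U(K\omega)$, $\nu\propto e^{-\Phi}$ and $|\nabla\Phi-\nabla U|\lesssim\Omega$. Lemma 5 gives $|w|\lesssim\mu^2(|\nabla\Phi|+\Omega)$ and $|\nabla w|\lesssim B$. Hence, by Lemma 2 and (5),
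$$\|F-w\cdot\nabla\Phi\|_\nu\lesssim\sigma,\qquad\|F\|_\nu\lesssim B+\mu^2G^2.\tag{8}$$

### C.1 Proof of Theorem 1(i) and Theorem 2

For a bounded function $D$, let $\pi_\theta\propto e^{-U-\theta D}$ and $\phi(\theta)=\log\mathbb E_\pi e^{-\theta D}$. Then $\phi(0)=0$, $\phi''(\theta)=\operatorname{Var}_{\pi_\theta}D$, and
$$R_q(\pi_1|\pi)=\frac{\phi(q)-q\phi(1)}{q-1},\qquad R_q(\pi|\pi_1)=\frac{\phi(1-q)+(q-1)\phi(1)}{q-1}.$$
Each expression is $q$ times a second divided difference of $\phi$. Both are therefore at most
$$\frac q2\sup_{|\theta|\le q}\|D\|^2_{\pi_\theta}.\tag{9}$$
For $D=F$, Lemma 1(i) shows that (8) applies to $\Phi=U+\theta F$. This proves Theorem 1(i).

For Theorem 2, take
$$D=U^\sharp_\mu-U=-(S-I)^2U=-\operatorname{div}u,\qquad u=Sw-w .$$
By Lemma 5, the field $v=\mu^{-2}w$ has modulus $C\omega$. Also $|u|\lesssim\mu^2\Omega\le B$ and $|\nabla u|\lesssim B$. The potential $\Phi=U+\theta D$ lies in $\mathcal U((1+4q)\omega)$. Since $u=\mu^2(Sv-v)$, Lemmas 2(ii) and 3 give
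$$\|D\|_{\pi_\theta}\lesssim\|u\cdot\nabla\Phi\|_{\pi_\theta}+B\lesssim\sigma .$$
Now apply (9). ∎

### C.2 Proof of Theorem 1(ii)

Put $\tau=\omega(\gamma^{-1/2})\gtrsim1$. If $\tau>G$, part (i) applies. If $\mu^2G\tau>c$, the claim is trivial. Assume neither holds.

Let $g=|\frac12\nabla U+\mu^{-2}w|$, which has modulus $C\omega$. Polarization and Lemma 5 give $w\cdot\nabla U=\frac{\mu^2}2g^2+O(B^2)$. We claim that
$$F=\tfrac{\mu^2}2g^2+R,\qquad\|R\|_\pi+\|R\|_{\pi_\mu}\lesssim\sigma.\tag{10}$$
Under $\pi$ this is (8) with $\Phi=U$. Under $\pi_\mu$, use (8) with $\Phi=U_\mu$ together with
$$w\cdot(\nabla U_\mu-\nabla U)=\tfrac{\mu^2}2\,\nabla U_\mu\cdot(S\nabla U-\nabla U)+O(B^2).$$
By Lemma 3, the right side has norm $O(\sigma)$ in $L^2(\pi_\mu)$.

Let $m=\mathbb E_\pi g\lesssim G$, and let
$$J=H(\pi|\pi_\mu)+H(\pi_\mu|\pi)=\mathbb E_\pi F-\mathbb E_{\pi_\mu}F<\infty .$$
By (F3) with $r=\gamma^{-1/2}$ and by (F1), $\mathbb E_\pi e^{c|g-m|/\tau}\le C$. Therefore $Q=\frac{\mu^2}2(g-m)^2$ satisfies $\|Q\|_\pi\lesssim\mu^2\tau^2$. Also $\log\mathbb E_\pi e^{\lambda(g-m)}\lesssim\lambda^2\tau^2$ for $|\lambda|\le c/\tau$. The variational formula for $H$ then gives
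$$|\mathbb E_{\pi_\mu}g-m|\lesssim\tau(\sqrt J+J).$$

Write $F=\frac{\mu^2}2m^2+\mu^2m(g-m)+Q+R$. Since $\int(\sqrt\pi-\sqrt{\pi_\mu})^2\le J$, Cauchy–Schwarz and (10) give $|\mathbb E_\pi R-\mathbb E_{\pi_\mu}R|\lesssim\sigma\sqrt J$. Since $Q\ge0$ and $\pi-\pi_\mu\le2\sqrt\pi(\sqrt\pi-\sqrt{\pi_\mu})$, we also have $\mathbb E_\pi Q-\mathbb E_{\pi_\mu}Q\le2\|Q\|_\pi\sqrt J$. Altogether,
$$J\lesssim(\sigma+\mu^2\tau^2)\sqrt J+\mu^2G\tau(\sqrt J+J).$$
Absorbing the last term gives $\sqrt J\lesssim B+\mu^2G\tau$. Pinsker's inequality finishes the proof. ∎

### C.3 Proof of Theorem 1(iii)

For $0\le s\le\mu$, let $U_s=\mathbb EU(\cdot+s\xi)$ and $\pi_s\propto e^{-U_s}$. The derivative $\partial_sU_s=\operatorname{div}Z_sU$ is uniformly bounded. Differentiating the density gives
$$TV(\pi,\pi_\mu)\le\int_0^\mu\big(\operatorname{Var}_{\pi_s}\partial_sU_s\big)^{1/2}\,ds.\tag{11}$$

Let $W$ be the convex function given by Lemma 4 for $\Phi=U$, so that $0\preceq\nabla^2W\preceq2I$. Put $W_s=\mathbb EW(\cdot+s\xi)$ and $N=Z_sW\cdot\nabla W_s$. We have $|U_s-W_s|+|\nabla U_s-\nabla W_s|\lesssim1$. Lemma 5 gives
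$$|Z_sU-Z_sW|\lesssim s,\qquad|Z_sU|\lesssim s(|\nabla U_s|+\Omega).$$
Lemma 2 with $\Phi=U_s$ and $u=Z_sU$ now yields
$$\|\partial_sU_s-N\|_{\pi_s}\lesssim\Omega+sG .$$

For any vector $v$,
$$v\cdot\nabla N=Z_sW\cdot\nabla^2W_s\,v+\nabla W_s\cdot Z_s(v\cdot\nabla W).$$
Here $|\nabla^2W_s\,v|^2\le2\,v^{\mathsf T}\nabla^2W_s\,v$. By (4),
$$|Z_s(v\cdot\nabla W)|^2\le12s^2\,\mathbb E|\nabla^2W(\cdot+s\xi)v|^2\le24s^2\,v^{\mathsf T}\nabla^2W_s\,v .$$
Thus (F4) applies to $\Psi=W_s$ with $\psi=C(|Z_sW|^2+s^2|\nabla W_s|^2)$. Since $e^{-W_s}\asymp e^{-U_s}$, it gives $\operatorname{Var}_{\pi_s}N\lesssim s^2G^2$. The integrand in (11) is therefore $O(\Omega+\mu G)$, and the integral is $O(\sigma)$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 3

Write $\langle z\rangle=\sqrt{1+|z|^2}$. Fix a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ such that $\{\chi=1\}$ and $\{\chi=0\}$ each have probability at least $1/3$ under the law proportional to $e^{-\langle z\rangle}$. Let $I_0(a)$ be the average of $e^{-a\cos\theta}$ over the circle $\mathbb T$.

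For $\delta>0$, put $r=\delta\sqrt d$ and $A=\frac14\min\{1,r\omega(r)/d\}$. Define
$$V(z,\theta)=\langle z\rangle+A\chi(z)\sum_{j=1}^d\cos\theta_j+d\log I_0(A\chi(z)),\qquad U^{(n)}(x)=V(x/n,x/\delta).$$
As $n\to\infty$ with everything else fixed,
$$\sup|\nabla U^{(n)}|\le\frac{\omega(r)}4+o(1),\qquad\sup\|\nabla^2U^{(n)}\|_{\rm op}\le\frac{\omega(r)}{4r}+o(1).$$
By (2), $U^{(n)}\in\mathcal U(\omega)$ for large $n$.

Let $m_j=\hat\rho(e_j/\delta)$. Obtain $V'$ from $V$ by replacing $\cos\theta_j$ with $\operatorname{Re}(m_je^{i\theta_j})$. Since $V$ is Lipschitz in $z$, we have $U^{(n)}_\rho(x)=V'(x/n,x/\delta)+o(1)$ uniformly in $x$. Averaging over periods gives
$$TV(\pi,\pi_\rho)\longrightarrow TV(P,Q),$$
where $P\propto e^{-V}$ and $Q\propto e^{-V'}$ on $\mathbb R^d\times\mathbb T^d$. The $z$-marginal of $P$ is proportional to $e^{-\langle z\rangle}$.

(i) Take $\delta=\mu$. Then $|m_j|\le\frac12$ and $A\sqrt d=\frac14\min\{\sqrt d,B\}$. Given $z$ with $\chi(z)=1$, both conditional laws are products. Their $j$-th factors have densities bounded above and below by universal constants. The first Fourier coefficient of the difference of their logarithms has modulus $A|1-m_j|/2\ge A/4$. The factors are therefore at total variation distance at least $cA$.

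By (F5), the conditional laws are at distance at least $c\min\{1,B\}$. The claim follows from
$$\mathbb E_P\,TV\big(P(\cdot|z),Q(\cdot|z)\big)\le2\,TV(P,Q).$$

(ii) If $\mu\sqrt d>r_d$, then $B\ge1$ and (i) suffices. Otherwise let $k=\lfloor r_d/(\mu\sqrt d)\rfloor$ and $\delta=k\mu$. Then $r\in[r_d/2,r_d]$ and $A\in[\frac1{16},\frac14]$.

Because $\rho$ is a probability measure, $|\hat\rho(y)|^2=\mathbb E\cos(y\cdot(X-X'))$ for independent $X,X'\sim\rho$. The inequality $1-\cos kt\le k^2(1-\cos t)$ gives
$$1-|m_j|^2\ge\frac{1-|\hat\rho(e_j/\mu)|^2}{k^2}\ge\frac{3\mu^2G_d^2}{4d}.$$
The $z$-marginal of $Q$ is proportional to $e^{-\langle z\rangle}\prod_jI_0(A\chi|m_j|)/I_0(A\chi)$. Since $(\log I_0)'(a)\ge ca$ on $[0,1]$,
$$D:=\sum_j\log\frac{I_0(A)}{I_0(A|m_j|)}\gtrsim\sum_j(1-|m_j|^2)\gtrsim\mu^2G_d^2 .$$
Apply (F6) with $E_+=\{\chi=1\}$ and $E_-=\{\chi=0\}$. The better of this example and the one in (i) proves the claim. ∎

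### D.2 Proof of Theorem 4

Let $\ell=\mu^2G_1G_d$. If we multiply $\omega$ by a constant decreasing to zero, the class $\mathcal U(\omega)$ shrinks and $\ell$ tends continuously to zero. So we may assume $\ell\le1$. Rescale so that $\omega(1)=1$. Then $\ell=\mu^2G\ge\mu^2$ and $1\le G\le\sqrt d\le r_d$.

*The potential.* Let $R=8r_d$, and define $\lambda$ by $\lambda R=\frac{d-1}R-\frac1{16}$. Then $0\le\lambda R\le G/8$. With $h(t)=\min\{1,t_+\}$, let $U=f_1(|x|)+f_2(|x|)$, where
$$f_1'(r)=\lambda\min\{r,2R\},\qquad f_2'(r)=\tfrac18h(r-R),\qquad f_1(0)=f_2(0)=0 .$$
This $U$ is convex. Over distance $t$, the gradients of its two terms vary by at most $\min\{\lambda t,4\lambda R\}\le\omega(t)/2$ and $\frac18\min\{t,2\}\le\omega(t)/4$ respectively. Thus $U\in\mathcal U(\omega)$.

*Two shells.* Under $\pi$, the variable $t=|x|-R$ has a log-concave density. For $|t|\le R/2$, its logarithmic derivative is
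$$\tfrac1{16}-\tfrac18h(t)-\vartheta(t)\,t,\qquad\vartheta(t)=\frac{d-1}{R(R+t)}+\lambda\in[0,1].$$
The density therefore decays at rate at least $1/16$ outside $[0,1]$, and is at least $c$ at zero. For large $d$, it follows that the events
$$E_+=\{1\le t\le2\},\qquad E_-=\{-209\le t\le-208\}$$
both have probability at least $c$.

*The effect of smoothing.* Fix $x\in E_+\cup E_-$ and put $Y=|x+\mu\xi|-|x|$. By (F2), $\operatorname{Var}Y\le12\mu^2$. Also
$$(|x|+\mathbb EY)^2=|x|^2+\mu^2d-\operatorname{Var}Y,\qquad\mu^2d=\ell R/8,\qquad R\ge8\sqrt d.$$
Hence $\mathbb EY=(1+o(1))\,\ell/16$ as $d\to\infty$, uniformly in the other parameters. It follows that $\mathbb EY^2\le13\ell$ and, by (F1), that $\mathbb EY^4\lesssim\ell^2$.

Smoothing changes the first term of $U$ by
$$\tfrac12\lambda\mu^2d-\tfrac12\lambda\,\mathbb E(|x|+Y-2R)_+^2=\tfrac12\lambda\mu^2d+O(\ell^2/R^2).$$
On $E_+$, it increases the second term by at least $\frac18\mathbb EY$, by convexity. On $E_-$, it increases that term by at most
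$$\tfrac18\,\mathbb E(Y-208)_+\le\tfrac18\,\frac{\mathbb EY^2}{832}\le\tfrac18\cdot\frac\ell{64}.$$
For $d\ge d_0$, we obtain $\inf_{E_+}(U_\mu-U)-\sup_{E_-}(U_\mu-U)\ge\ell/256$. Now apply (F6). ∎

### D.3 Proof of Corollary 1

(i) The density of $\xi_1$ is unimodal and at most one, so $|\mathbb Ee^{it\xi_1}|\le2/|t|$. The plain and twiced kernels thus satisfy the hypothesis of Theorem 3 with $\mu/12$ in place of $\mu$. By (2), this changes the bounds only by universal factors. The upper bounds follow from Theorems 1(i) and 2, together with (3).

(ii) The upper bounds follow from (i) and Lemma 1(ii) with $p=2$, on choosing $\mu$ so that the bias is at most $\epsilon$.

Conversely, suppose that $\rho$ achieves $\Lambda$ and $\epsilon$. Define $\mu$ by $\omega(\mu)/\mu=8\Lambda$. For large $n$, the potential
$$\langle x/n\rangle+\tfrac14\mu\,\omega(\mu)\cos(x_j/\mu)$$
lies in $\mathcal U(\omega)$. After convolution with $\rho$, its gradient has Lipschitz constant at least $2\Lambda|\hat\rho(e_j/\mu)|-o(1)$. Hence $|\hat\rho(e_j/\mu)|\le\frac12$.

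Since $\epsilon\le c$, Theorem 3 gives $B\lesssim\epsilon$. If $\rho$ is a probability measure, it also gives $\mu^2G_d^2\lesssim\epsilon$. Substituting these bounds on $\mu$ into $\Lambda=L\mu^{\alpha-1}/8$ and using (3) proves the claim. ∎

## E Proof of the extended result

We construct a measure with a good Poincaré constant that is dominated by $\pi_\mu$, and is comparable to it wherever the gradient is moderate. The assumption $\mu G\le c$ implies $\mu\sqrt d\le r_d$, so $\Omega\le G$ and $B\le c$.

*Comparison with a convolution.* Let $\varrho=S(e^{-U})$. After normalization this is the law of $X+\mu\xi$ with $X\sim\pi$, so it satisfies $PI(1/(\gamma^{-1}+\mu^2))$.

The Maurey–Pisier inequality (Pisier, 1986) gives $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{5|\nabla f|^2/4}$ under the standard Gaussian law. Apply it to $f(\xi)=-U(x+\mu\xi)$, for which
$$|\nabla f|^2\le2\mu^2|\nabla U(x)|^2+2B^2(1+|\xi|^2/d).$$
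Together with Jensen's inequality, this yields
$$e^{-U_\mu}\le\varrho\le e^{-U_\mu+3\mu^2|\nabla U|^2+1}.\tag{12}$$

*A gradient step.* Let $a=\mathbb E\nabla U(\cdot+t\xi)$ with $t=r_d/\sqrt d$. Then $|a-\nabla U|\le G$ and $|a-\nabla U_\mu|\le2G$. Gaussian integration by parts and (4) give $|\nabla a|\le2G^2/\sqrt d$. So the absolute values of the eigenvalues of $\nabla a$ sum to at most $2G^2$.

Put $h=1/(4G^2)$. The map $\Theta(x)=x-ha(x)$ is then a $\frac32$-Lipschitz diffeomorphism with Jacobian determinant in $[\frac12,2]$. Moreover $|a(x)|\le2|a(\Theta x)|$. By (2), $\omega(h|a|)\le G+|a|/4$, and hence
$$\big|U_\mu(x)-U_\mu(\Theta x)-h|a|^2\big|\le3hG|a|+\tfrac14h|a|^2\le\tfrac12h|a|^2+3.\tag{13}$$

Let $\varrho'$ be the density of the image of $\varrho$ under $\Theta$, and let $E=\{|a|\le10G\}$. For small $c$ we have $3\mu^2|\nabla U|^2\le\frac12h|a|^2+1$. Thus (12) and (13) give
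$$\varrho'\lesssim e^{-U_\mu}\ \text{ on }\mathbb R^d,\qquad\varrho'\gtrsim e^{-U_\mu}\ \text{ on }E .$$
Let $f$ be smooth and bounded with bounded gradient, and subtract a constant so that $\int f\varrho'=0$. Since $\Theta$ is $\frac32$-Lipschitz, the Poincaré inequality passes from $\varrho$ to $\varrho'$. Therefore
$$\int_Ef^2\,d\pi_\mu\lesssim(\gamma^{-1}+\mu^2)\,\|\nabla f\|^2_{\pi_\mu}.\tag{14}$$

*The remaining region.* We use the usual Lyapunov argument (see Bakry et al., 2014). Integration by parts gives
$$\int f^2(a\cdot\nabla U_\mu-\operatorname{div}a)\,d\pi_\mu=2\int f\,a\cdot\nabla f\,d\pi_\mu\le\int\big(\tfrac12f^2|a|^2+2|\nabla f|^2\big)d\pi_\mu .$$
On the other hand,
$$a\cdot\nabla U_\mu-\operatorname{div}a-\tfrac12|a|^2\ge\tfrac12|a|^2-2G|a|-2G^2.$$
The right side is at least $G^2$ off $E$, and at least $-4G^2$ on $E$. Hence
$$\int f^2d\pi_\mu\le5\int_Ef^2d\pi_\mu+2G^{-2}\|\nabla f\|_{\pi_\mu}^2 .$$
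By Lemma 2(iii), $\mu^2+G^{-2}\lesssim1\lesssim\gamma^{-1}$. Combining this with (14) gives $\operatorname{Var}_{\pi_\mu}f\lesssim\gamma^{-1}\|\nabla f\|^2_{\pi_\mu}$. General $f$ follow by approximation, which proves Theorem 5. ∎
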